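# Smooth Predictive Coding Loops Can Turn Relaxation Time $T$ into Depth $T^{3/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circular predictive coding networks are meant to replace layers with relaxation time. We determine the rate of this exchange for continuous-time gradient flow, with GELU, SiLU or softplus units and polynomially bounded weights. All bounds hold up to factors polynomial in the size of the model and in the logarithms of depth, time and inverse noise. We prove that (i) the result of $D$ iterations of any Boolean circuit is computed by an explicit two-layer circular network, of size polynomial in the circuit and in $\log D$, that relaxes from the zero state in time $D^{4/3}$ and tolerates adversarial forces of size $D^{-2/3}$; (ii) gradient flows of cubic polynomials, on which this construction rests, robustly perform the same computation in time $D$; and (iii) the rate is tight, since a decision reached in time $T$ under all forces of size $\varepsilon$ is also reached by a small recurrent circuit of depth $\min\{T^{3/4},\varepsilon^{-3/2}\}$. The weights are constructed, and we make no claim that training finds them.

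## 1 Introduction

Predictive coding (PC) performs inference by letting neural activities descend an energy [1]. Salvatori and Forasassi [2] close a shallow PC network into a loop, and ask whether its relaxation can serve as depth. Their motivation is hardware: a small analog circuit that settles for longer on harder inputs. They prove that, when every map in the loop is a contraction, the equilibrium is that of a deep equilibrium model [3].

That result identifies where the relaxation ends, but not how much computation a given time provides. It also covers a regime with shortcuts. The fixed point of a Euclidean $q$-contraction of a ball can be found with a number of evaluations polynomial in the dimension, the number of digits required, and $\log\frac1{1-q}$ [4]. Outside this regime there is a different obstacle. Every step of a computation dissipates energy, and a small network with bounded weights has little to spend.

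> **Question.** How many steps of an arbitrary computation can a small loop of ordinary smooth neurons perform by relaxing for time $T$?

The answer is $T^{3/4}$, up to factors polynomial in the size of the loop and in the logarithms of the other resources. It concerns gradient flow without momentum, with polynomially bounded weights, and it is informative when the depth is far larger than the network. Our contributions are:

- We compile any recurrent circuit of depth $D$ into a two-layer circular network whose size depends only polylogarithmically on $D$. It answers in time $D^{4/3}$, and its noiseless relaxation ends at zero energy. A variant answers each input in a time set by the depth that this input needs.
- We show that gradient flows of cubic polynomials compute in linear time, up to the same factors. The main ingredient is a gear train that is stabilized by the oscillation it generates.
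- To show that the construction is optimal, we prove a matching simulation of relaxation by recurrent circuits, for every graph topology.

## 2 Background

### 2.1 Predictive Coding Graphs

Fix $\sigma$ to be GELU, SiLU or softplus. A *network* has a clamped input $u\in\{0,1\}^m$, value nodes $x\in\mathbb R^n$, a linear decoder $d$, and predictions and energy
$$
\hat x=A\,\sigma(Wx+b)+A'x+c,\qquad E(x)=\tfrac12|x-\hat x|^2, \tag{1}
$$
where $b$ and $c$ are affine in $u$. It has *size* $B$ if all its dimensions, and the absolute values and bit lengths of all its rational coefficients, are at most $B$. A *two-layer circular network* is the special case
$$
\hat x_1=\sigma(W_1x_2+b_1)+c_1,\qquad \hat x_2=W_2x_1+c_2, \tag{2}
$$
with $b_1,c_1,c_2$ affine in $u$. Every hidden unit in (2) has its own value node.

**Inference.** A network *decides $\varphi:\{0,1\}^m\to\{\pm1\}$ in time $T$ under noise $\varepsilon$* if, for every $u$ and every measurable force with $|e(t)|\le\varepsilon$, the solution of
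$$
\dot x=-\nabla E(x)+e(t),\qquad x(0)=0, \tag{3}
$$
satisfies $\varphi(u)\,d(x(t))\ge1$ for all $t\ge T$. Solutions exist for all time, because $E\ge0$ and $\dot E\le(\varepsilon^2-|\nabla E|^2)/2$.

### 2.2 Recurrent Circuits

We measure depth by what a weight-tied model can compute. A *recurrent circuit of size $s$ and depth $D$* is a Boolean circuit $F$ with $s$ gates, counting inputs, iterated as $z^0=0$, $z^{k+1}=F(z^k,u)$. It decides the function $\varphi$ that equals $+1$ exactly when the first bit of $z^D$ is $1$. This includes looped networks run at finite precision.

## 3 Methods

**Small signals.** Suppose a computation is carried by signals of amplitude $\delta$. Its strongest nonlinear interaction is the cubic part of the energy, which gives forces of size $\delta^2$. One step should then take time $1/\delta$ and dissipate $\delta^3$. A unit of energy would pay for $D=\delta^{-3}$ steps, in time $\delta^{-4}=D^{4/3}$.

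**The obstacle.** To realize this heuristic, one would shrink a computing potential $V$ to $\delta^3V(x/\delta)$. This multiplies quartic coefficients by $1/\delta$, so we want $V$ to be cubic. But a cubic has at most one strict local minimum, as one sees by restricting it to a line. It cannot store even one bit in a pair of wells.

**A self-stabilized engine.** We store information dynamically. A chain of planar wheels, each turning twice as fast as the previous one, converts a slow descent into a long oscillation. Cubic terms transmit the torque. To hold the wheels in mesh we would like to add a penalty $+|q|^2$, for a quadratic constraint $q$, but eliminating a static auxiliary variable only produces $-|q|^2$. A rapidly rotating saddle reverses this sign, and we drive the saddle with the chain itself. The same oscillation then creates one-way couplings, through which the gradient flow runs an arbitrary quadratic differential equation.

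**From potentials to loops.** In the final network, the loop copies all but one of the neurons of $x_2$ to themselves. The prediction error of the remaining neuron encodes the shrunk potential, and drives the computation until it falls to zero.

## 4 Theoretical Results

In Theorems 1 and 2 and in the corollaries, $\varphi$ is decided by a recurrent circuit of size $s$ and depth $D\ge2$, and $\nu=s+\lceil\log_2D\rceil$. Exponents written $O(1)$ are absolute constants. All proofs are in the appendix.

**Theorem 1 (Depth from relaxation).** *One can construct, in time $\nu^{O(1)}$, a two-layer circular network of size $\nu^{O(1)}$ that decides $\varphi$ in time $\nu^{O(1)}D^{4/3}$ under noise $\nu^{-O(1)}D^{-2/3}$. Moreover:*

1. *under this noise, $\varphi(u)\,d(x(t))\ge-\frac12$ at all times;*
2. *without noise, the relaxation converges to a state of zero energy.*

The core of the proof is a statement about gradient flows alone.

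**Theorem 2 (Cubic flows).** *There are a polynomial $V(Y,u)$ of degree three and a linear form $f$, with $\nu^{O(1)}$ variables and coefficients bounded by $\nu^{O(1)}$, and a time $S\le\nu^{O(1)}D$, with the following property. Every solution of $\dot Y=-\nabla_YV+e$ with $Y(0)=0$ and $|e|\le\nu^{-O(1)}$ exists on $[0,S]$ and satisfies $\varphi(u)f(Y(S))\ge\frac12$.*

The next result shows that no other topology gives a better rate.

**Theorem 3 (Converse).** *Let a network (1) of size $B$ decide $\varphi$ in time $T\ge1$ under noise $0<\varepsilon\le1$, and put $\nu=B+\lceil\log_2(T/\varepsilon)\rceil$. A deterministic algorithm, given the network, $T$, $\varepsilon$ and $u$, computes $\varphi(u)$ in space $\nu^{O(1)}$ and time*
$$
\nu^{O(1)}\min\{T^{3/4},\varepsilon^{-3/2}\}.
$$
*In particular, a recurrent circuit of size $\nu^{O(1)}$ and of this depth decides $\varphi$.*

Theorems 1 and 3 give an unconditional equivalence, up to the stated factors, between relaxation with resources $(T,\varepsilon)$ and recurrence of depth $\min\{T^{3/4},\varepsilon^{-3/2}\}$. Improving either exponent in Theorem 1 would therefore speed up all recurrent circuits.

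**Corollary 1 (Optimal exponents).** *Assume the strong exponential time hypothesis [5], and let $c>0$. No construction running in time $\nu^{O(1)}$ can turn every recurrent circuit into a network (1) that decides $\varphi$ in time $\nu^{O(1)}D^{4/3-c}$ under noise $2^{-\nu^{O(1)}}$. The same holds for time $2^{\nu^{O(1)}}$ and noise $\nu^{-O(1)}D^{-2/3+c}$.*

Finally, a single network can adapt its time to the input.

**Corollary 2 (Adaptive computation).** *Suppose that on input $u$ the circuit raises a halting bit and stops changing after $D(u)\le D$ steps. There is a two-layer circular network of size $\nu^{O(1)}$, read out by comparing two maxima of linear forms, whose answer is correct from time $\nu^{O(1)}D(u)^{4/3}$ onward, under noise $\nu^{-O(1)}D^{-2/3}$.*

## 5 Related Works

The closest result is that of Šíma and Orponen [6], who prove that continuous-time symmetric Hopfield networks are universal. Their simulation takes time proportional to the number of steps, but it uses a non-smooth activation and a counter with exponentially large weights, so it lies outside model (1). The idea of powering a fast clock through a hierarchy of slower units comes from such counters. That slower computation can dissipate less is classical [7]. Recent work analyzes how the relaxation time of the linearized nudged phase grows with the number of layers [8], and trains energies on reasoning tasks [9].

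Simulating circuits by clocked differential equations is well understood when the field need not be a gradient [10, 11, 12], and our Lemma 1 is a version of that technique. Stabilization by rapid modulation goes back at least to Kapitza [13], and modulation is a known source of one-way coupling [14]. Here an autonomous cubic gradient flow has to generate the modulation itself.

Theorem 3 adapts familiar tools: the step-size balance of cubic regularization [15], exponential integrators [16], and the coupling of two trajectories near a saddle [17]. The exponent $3/2$ is already known as the query complexity of finding stationary points with Hessians [15, 18]. Those lower bounds hide information in a black-box function of high dimension, and do not provide small explicit energies as in Theorems 1 and 2.

## 6 Conclusion

Relaxation time can replace depth in a small smooth network, at the rate $D\approx T^{3/4}$, and a loop of two layers suffices. Worst-case forces of size $\varepsilon$ cap the depth at about $\varepsilon^{-3/2}$, and the same loop attains this cap. The polynomial factors in our construction are large. Whether training reaches such networks, and how momentum changes the exponents, remain open.

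## References

[1] R. Rao, D. Ballard. Predictive coding in the visual cortex. *Nature Neuroscience*, 1999.

[2] T. Salvatori, M. Forasassi. Circular predictive coding unlocks effective depth. arXiv:2611.27610.

[3] S. Bai, J. Z. Kolter, V. Koltun. Deep equilibrium models. *NeurIPS*, 2019.

[4] Z. Huang, L. Khachiyan, K. Sikorski. Approximating fixed points of weakly contracting mappings. *J. Complexity*, 1999.

[5] R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 2001.

[6] J. Šíma, P. Orponen. Continuous-time symmetric Hopfield nets are computationally universal. *Neural Computation*, 2003.

[7] C. Bennett. The thermodynamics of computation: a review. *Int. J. Theor. Phys.*, 1982.

[8] M. Forasassi, C. Qi, T. Salvatori. Scaling predictive coding to large language models. arXiv:2612.49276.

[9] B. Hoover, H. Blayney, J. Whittington. Classical energies learn to reason 1,000× faster than looped models. arXiv:2611.17309.

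[10] M. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theor. Comput. Sci.*, 1995.

[11] D. Graça, M. Campagnolo, J. Buescu. Computability with polynomial differential equations. *Adv. Appl. Math.*, 2008.

[12] O. Bournez. One polynomial field for every Euler step and the flow. arXiv:2610.40025.

[13] P. Kapitza. Dynamic stability of a pendulum with an oscillating point of suspension. *Zh. Eksp. Teor. Fiz.*, 1951.

[14] D. Sounas, A. Alù. Non-reciprocal photonics based on time modulation. *Nature Photonics*, 2017.

[15] Y. Nesterov, B. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 2006.

[16] M. Hochbruck, A. Ostermann. Exponential integrators. *Acta Numerica*, 2010.

[17] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

[18] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

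[19] L. N. Trefethen, J. Weideman. The exponentially convergent trapezoidal rule. *SIAM Review*, 2014.

## A Formal statements and proofs

### A.1 Setting

By increasing $s$ or $B$, we may assume that $\nu$ exceeds any required absolute constant. A quantity is *moderate* if it is at most $\nu^{O(1)}$, and *negligible* if it is at most $2^{-\nu^2+O(\nu)}$. A *small* parameter is $\nu^{-C}$, for a large enough integer constant $C$.

We write $C,c$ for absolute constants and $M$ for moderate quantities, which may change between lines. Only boundedly many small parameters are chosen, in the order stated, and each is compared only with quantities $M$ that do not depend on it. Differential inequalities hold almost everywhere.

We identify $\mathbb C$ with $\mathbb R^2$, so the gradient of $\operatorname{Re}(\lambda\bar z)$ in $z$ is $\lambda$. A variable $\xi$ has *amplitude* $a$ if the actual coordinate is $a\xi$. Its equation is then $\dot\xi=-a^{-2}\nabla_\xi V+e/a$. The constructions do not depend on $u$. We analyze them for $\varphi(u)=+1$; the other case exchanges the labels $\pm$.

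The three activations satisfy $\sigma(t)-\sigma(-t)=t$ and are computable in polynomial time. They are holomorphic on $|\operatorname{Im}t|\le2$, where $|\sigma(t)|\le Ce^{\operatorname{Re}t/2}$ for $\operatorname{Re}t\le0$.

Consider a cubic potential and a family of forced solutions on $[0,S]$, in coordinates $X$ centered at their common starting point. We drop the constant term, and call the potential *tame* if:

- **(T1)** its dimension and coefficients are moderate, and so are its gradient and Hessian along the solutions;
- **(T2)** for some weights $0<\omega_i\le1$, its cubic part has moderate coefficients as a form in the $\omega_iX_i$, and the solutions satisfy $|X_i|\le MS^{1/2}$ and $|\omega_iX_i|\le MS^{1/3}$.

Input bits count as fixed coordinates of weight one.

### A.2 Cubic flows

Two lemmas come first. One turns the circuit into a quadratic equation, and the other builds the engine.

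**Lemma 1 (Quadratic simulation).** *There are a field $P(\xi,u)$ of degree at most two, affine in $u$, with moderate dimension and coefficients, two coordinates $\xi_\pm$, and $S_0\le MD$, such that the following holds. Every solution of $\dot\xi=P+e$ with $\xi(0)=0$ and $|e|\le c$ satisfies $|\xi|_\infty\le C$, $|\xi_-|\le0.01$ and $\xi_+\ge-0.01$ at all times, and $\xi_+\ge0.99$ for $t\ge S_0$.*

*Proof.* Add a counter and two flag bits to $F$, and evaluate its gates one at a time under a circulating token. Store complemented any bit that should start at $1$. This gives a map $G$ on moderately many bits, each output being an input bit or a function of at most four state bits. Along the orbit of $0$, the wrong flag is always $0$, and the right flag is $1$ from step $MD$ onward.

Extend each of these functions of state bits multilinearly and compose it with $t\mapsto3t^2-2t^3$. The derivative of the resulting map $\hat G$ in the state vanishes at Boolean points $z$. So, for some absolute $\gamma\le0.01$,
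$$
|a-z|_\infty\le\gamma\quad\Longrightarrow\quad|\hat G(a,u)-G(z,u)|_\infty\le\gamma/10 .
$$
For an even constant $k$ and $p\in\mathbb C$, put $\psi_\pm=k\big(\frac{1\pm\operatorname{Re}p}2\big)^k$, and consider
$$
\dot p=ip+(1-|p|^2)p,\qquad \dot b=\psi_+(\hat G(a,u)-b),\qquad \dot a=\psi_-(b-a),
$$
starting from $p=1$, $a=b=0$.

Under a sufficiently weak force, $|p|$ stays within $1/k$ of $1$, and the angular speed of $p$ stays within $0.1$ of $1$. A maximal interval on which $\pm\operatorname{Re}p\ge0$ then has length at most $4$, and on it $\int\psi_\pm\ge c\sqrt k$ and $\int\psi_\mp\le4k(0.6)^k$. Take $k$ large, and then the bound on the force sufficiently close to zero.

Suppose $a$ starts a $+$ interval within $\gamma/2$ of $z$. It moves by at most $\gamma/10$, so $b$ ends within $\gamma/5$ of $G(z,u)$. In the next interval $b$ moves by at most $\gamma/10$, and $a$ ends within $\gamma/2$ of $G(z,u)$. Throughout, each coordinate of $a$ is within $\gamma$ of the segment between its old and new bits. By induction the flags behave as claimed. Translate $p$ so that the initial state is $0$.

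This field has bounded degree. For each monomial $\mu=\xi_i\mu'$ of degree at least two and at most that bound, add a variable with $\dot v_\mu=\Lambda(\xi_iv_{\mu'}-v_\mu)$, where $v_{\xi_j}=\xi_j$. Replace $\mu$ by $v_\mu$ in the field. While all variables are bounded, the errors $r_\mu=v_\mu-\mu$ start at zero and obey $\dot r_\mu=-\Lambda r_\mu+\Lambda\xi_ir_{\mu'}+O(M)$. By induction on the degree, they are at most $M/\Lambda$. For small $1/\Lambda$, the replacement uses at most half of the tolerated force, so the variables do remain bounded. $\square$

**Lemma 2 (Engine).** *Let $\eta$ be small, and let $S\ge2$ with $\log S$ moderate. There are a cubic potential $V_{\rm eng}$, a starting point, and a complex coordinate $z_0$, such that every solution on $[0,S]$ forced by $|e|\le\eta$ satisfies*
$$
|z_0-e^{i\theta}|+|\dot\theta-1|\le C\eta,
$$
*where $\theta$ is the continuous argument of $z_0$, with $\theta(0)=0$. The potential is tame for these solutions.*

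*Proof. Step 1: the gears.* Put $K=\lceil2\log_2(4S/\eta)\rceil$, $R_j=2^{j/2}$ and $\tau_j=2-2^{-j}$. The wheels $z=(z_0,\dots,z_K)\in\mathbb C^{K+1}$ start at $\Gamma(0)$ and should follow the curve $\Gamma(\theta)=(R_je^{i2^{-j}\theta})_j$. Define
$$
V_{\rm gear}=\sum_{j<K}\frac{\tau_j}{2R_j}\operatorname{Im}(z_{j+1}^2\bar z_j)-\tau_KR_K\operatorname{Im}z_K .
$$
On $\Gamma$ we have $z_{j+1}^2=2R_jz_j$. There, the $j$th term exerts the force $i\tau_jz_j$ on $z_j$ and $-i\tau_jz_{j+1}$ on $z_{j+1}$. The last term exerts $i\tau_KR_K$ on $z_K$. Since $\tau_0=1$ and $\tau_j-\tau_{j-1}=2^{-j}$,
$$
|\nabla V_{\rm gear}(\Gamma(\theta))+\Gamma'(\theta)|\le2^{1-K/2}|\theta|\le\eta\qquad(|\theta|\le2S). \tag{4}
$$
Also $|\Gamma'|^2\le2$. Within distance $1$ of $\Gamma$, the Hessian is banded with bounded entries, so its norm is at most $C$, independently of $K$.

*Step 2: the constraints.* The map
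$$
q(z)=\Big(\tfrac12(|z_0|^2-1),\ \big(\tfrac{z_{j+1}^2}{2R_j}-z_j\big)_{j<K}\Big)\in\mathbb R^{2K+1}
$$
vanishes on $\Gamma$. Near $\Gamma$, its Jacobian $J_q$ and its second derivative are bounded by $C$.

Write $z_j=(R_j+\zeta_j)e^{i2^{-j}\theta}$, so that $\zeta_0$ is real. The blocks of $q$ have moduli $|\zeta_0+\zeta_0^2/2|$ and $|\sqrt2\zeta_{j+1}+\zeta_{j+1}^2/(2R_j)-\zeta_j|$. For $|\zeta|\le1/5$, these are at least $0.9|\zeta_0|$ and $1.3|\zeta_{j+1}|-|\zeta_j|$. The triangle inequality in $\ell^2$ gives $|\zeta|\le C|q|$.

The same estimate for the linear terms shows that, on $\Gamma$, the restriction of $J_q$ to $\operatorname{Im}\zeta_0=0$ has an inverse of norm at most $C$. Hence, for $|\zeta|\le c$,
$$
|z-\Gamma(\theta)|\le C|q|,\qquad J_qJ_q^\top\succeq cI. \tag{5}
$$

*Step 3: the rotating saddles.* We will fix absolute constants $\Lambda$ and then $p\in\mathbb N$. Put $\mu=2^p/3$, $g=\sqrt{\Lambda\mu}$ and $\kappa=\eta^{1/(p+2)}$. Add complex variables $m_1,\dots,m_{p+1}$, starting at $1$, with amplitudes $a_k=\sqrt{\eta\kappa^{k-1}}$. Thus $\eta/a_k\le\kappa$. With $m_0=z_0$, set
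$$
V_{\rm clock}=\sum_{k=1}^{p+1}a_k^2\Big(\tfrac12|m_k|^2-\operatorname{Re}\big((1+2^ki)\,m_{k-1}^2\bar m_k\big)\Big).
$$
For each real component $q_l$ of $q$, add $y_l\in\mathbb R$ and $W_l\in\mathbb C$, starting at $0$, and set
$$
V_{\rm ctl}=g\,y\cdot q(z)+\mu\sum_l\Big(\tfrac12y_l^2+y_l\operatorname{Re}(\bar m_pW_l)+\tfrac34|W_l|^2+\tfrac74\operatorname{Re}(\bar m_{p+1}W_l^2)\Big).
$$
The sum $V_{\rm eng}=V_{\rm gear}+V_{\rm clock}+V_{\rm ctl}$ is cubic.

Let $w_l=e^{-i2^p\theta}W_l$ and $U_l=(y_l,\operatorname{Re}w_l,\operatorname{Im}w_l)^\top$. Suppose for a moment that $m_k=e^{i2^k\theta}$, $\dot\theta=1$ and $e=0$. Then
$$
\dot U_l=-\mu NU_l-gq_l\,(1,0,0)^\top,\qquad N=\begin{pmatrix}1&1&0\\1&5&-3\\0&3&-2\end{pmatrix},
$$
where the skew part of $N$ comes from the rotating frame. This matrix has two useful properties.

First, $\det(\lambda I+N)=\lambda^3+4\lambda^2+\lambda+1$, so $-N$ is stable by the Routh–Hurwitz criterion. Second, $Nv=(1,0,0)^\top$ for $v=(-1,2,3)^\top$. The steady response to a fixed $q$ is therefore $gy=+\Lambda q$, which is the sign of a restoring force.

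Define $Z_l=gU_l+\Lambda q_lv$, and let $Z^{(1)}$ collect the first components, so that $gy=\Lambda q+Z^{(1)}$. Use the norm $\|Z\|^2=\sum_lZ_l^\top\Pi Z_l$, where $\Pi\succ0$ solves $N^\top\Pi+\Pi N=I$.

*Step 4: stability.* Return to the forced system. Put $d_k=m_k-e^{i2^k\theta}$ and $\beta=|d_p|+|d_{p+1}|+|\dot\theta-1|$. Work on the initial interval on which $|\theta|<2S$, and on which $|\zeta|$, $\|Z\|$ and all $|d_k|$ are below a constant $c_0$, to be chosen last. The force of $V_{\rm clock}$ on $z_0$ is $O(\eta)$, so
$$
\dot z=-\nabla V_{\rm gear}-J_q^\top(\Lambda q+Z^{(1)})+O(\eta). \tag{6}
$$
Since $J_q\Gamma'=0$ on $\Gamma$, equations (4) and (5) give
$$
\dot q=-\Lambda J_qJ_q^\top q+O(|q|+\|Z\|+\eta).
$$
Fix $\Lambda$ so large that
$$
\tfrac{d}{dt}|q|\le-2|q|+C(\|Z\|+\eta).
$$
Next, $\dot Z_l=-\mu NZ_l+\Lambda\dot q_lv$, up to errors caused by $\beta$ and $e$. Thus, with $C_1$ independent of $\mu$,
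$$
\tfrac d{dt}\|Z\|\le-c\mu\|Z\|+C_1(|q|+\|Z\|)+C_\mu\big(\eta+\beta(|q|+\|Z\|)\big).
$$
Fix $p$ so large that $\mathcal L=|q|+\|Z\|/C_1$ satisfies
$$
\dot{\mathcal L}\le-\mathcal L+C(\eta+\beta\mathcal L).
$$
From now on constants may depend on $\Lambda$ and $p$. By (4)–(6), $|\dot\theta-1|\le C(\mathcal L+\eta)$. So $C\beta\le\frac12$ if $c_0$ is sufficiently close to zero. Since $\mathcal L(0)=0$, we obtain $\mathcal L\le C\eta$. It follows that $|\zeta|$, $|U|$ and $|\dot\theta-1|$ are $O(\eta)$.

It remains to check that the saddles do not disturb their own clock. Their contribution to $\dot m_k$ is quadratic in $U$, of size $O(\eta^2/a_k^2)=O(\kappa^2)$. The next clock variable and the force $e$ each contribute $O(\kappa)$. Hence
$$
\dot d_k=-d_k+O(|d_{k-1}|+\kappa),
$$
and $|d_k|\le C\kappa$ by induction on $k$. For small $\eta$, all the bounds defining our interval hold with room to spare, so it contains $[0,S]$.

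*Step 5: tameness.* Property (T1) follows from the derivative bounds above, because each $1/a_k$ is a fixed power of $1/\eta$. For (T2), give $z_j$ the weight $R_j^{-1/3}$, and give all other variables, which stay bounded, weight one. A cubic monomial containing a wheel $z_j$ with $j\ge1$ has coefficient $O(1/R_j)$, and any other wheel in it is adjacent to $z_j$. Finally,
$$
|z_j-R_j|\le1+2\min\{R_j,S/R_j\},
$$
and this minimum is at most both $S^{1/2}$ and $R_j^{1/3}S^{1/3}$. $\square$

**Theorem 4 (Formal version of Theorem 2).** *There are a cubic $V(Y,u)$, affine in $u$, linear forms $f_\pm$ with moderate coefficients, a time $10\le S\le MD$, and a small $\iota_0$, such that the following holds. Every solution from $Y(0)=0$ forced by $|e|\le\iota_0$ satisfies $|f_-|\le0.02$ and $-0.02\le f_+\le C$ on $[0,S]$, and $f_+\ge0.98$ on $[S-10,S]$. The potential is tame for these solutions.*

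*Proof.* Choose small parameters $\lambda,\eta,a,\iota_0$ in this order. Take $P$ and $S_0$ from Lemma 1, and the engine with $S=S_0/(2\lambda)+10$. For each coordinate $j$ of $P$, add new variables $\xi_j,y_j\in\mathbb R$ and $W_j\in\mathbb C$, of amplitude $a$, starting at zero. Define
$$
V=V_{\rm eng}+a^2\sum_j\Big(\tfrac12y_j^2-\lambda y_jP_j(\xi,u)+\tfrac12|W_j|^2+\operatorname{Re}\big(\bar z_0W_j(\xi_j-iy_j)\big)+\tfrac14(\xi_j-y_j)^2\Big),
$$
and center the coordinates at the starting point.

Work on the initial interval on which the new variables are bounded by a large constant. Their force on $z_0$ is at most $Ma^2\le\eta/2$, so Lemma 2 applies. Write $e^{-i\theta}W=w_1+iw_2$. Up to errors $M(\eta+\iota_0/a)\le\lambda^2$,
$$
\begin{aligned}
\dot\xi&=-w_1-\tfrac12(\xi-y)+\lambda J_P^\top y,&\qquad \dot w_1&=-w_1+w_2-\xi,\\
\dot y&=-y-w_2+\tfrac12(\xi-y)+\lambda P,&\qquad \dot w_2&=-w_1-w_2-y .
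\end{aligned}
$$
The vector $\Phi=\big(y,\ w_1+\frac12(\xi+y),\ w_2+\frac12(y-\xi)\big)$ therefore obeys
$$
\dot\Phi=-\begin{pmatrix}1&0&1\\0&3/2&-1/2\\1&1/2&3/2\end{pmatrix}\Phi+O(M\lambda).
$$
This matrix has positive definite symmetric part, so $|\Phi|\le M\lambda$.

Now put $\tilde\xi=2(\xi+y-w_2)=\xi+3\Phi_1-2\Phi_3$. In its derivative, all the displayed terms without a factor $\lambda$ cancel, leaving
$$
\tfrac{d}{dt}\tilde\xi=2\lambda\big(P(\tilde\xi,u)+O(M\lambda)\big).
$$
Lemma 1 applies to $\tilde\xi$ in the time $2\lambda t$, and $|\xi-\tilde\xi|\le M\lambda$. This bounds the new variables strictly below the assumed constant, so the interval contains $[0,S]$. The claims follow with $f_\pm=\xi_\pm$. The added terms involve only bounded variables, so tameness is preserved. Theorem 2 follows with $f=f_+-f_-$. $\square$

### A.3 A scalar landscape

We now shrink the cubic, write it with $\sigma$ units, and amplify its answer.

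**Lemma 3 (Powers).** *For $1\le j\le4$ there is $p_j(t)=\sum_lc_l\sigma(t+b_l)$, with moderately many rational coefficients of moderate size, such that $p_j$ and $p_j'$ are moderate on $\mathbb R$, and $p_j(t)-t^j$ is negligible in $C^1([-2,2])$.*

*Proof.* The function $\beta(t)=\sigma(t+1)-2\sigma(t)+\sigma(t-1)$ has integral $1$. Both $\beta$ and $\beta'$ are $O(e^{-|\operatorname{Re}t|/2})$ on $|\operatorname{Im}t|\le1$. Convolution with $\beta$ preserves the leading term of a polynomial, so
$$
t^j=\int Q_j(b)\,\beta(t-b)\,db
$$
for a fixed polynomial $Q_j$ of degree $j$.

For a function holomorphic in this strip, uniformly decaying, and with bounded $L^1$ norms along horizontal lines, the trapezoidal rule of step $1/k$ has error $O(e^{-2\pi k})$ [19]. Apply it with $k=\nu^2$ to the integral and to its derivative in $t$. Discarding the nodes with $|b|>4k$ costs $O(k^4e^{-2k})$. Round the remaining coefficients of $\beta$ to $k$ binary places. The global bounds hold because $\beta$ and $\beta'$ are bounded. $\square$

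**Proposition 1 (Landscape).** *There are a function $r(x,u)=1+\sum_jc_j\sigma(\ell_j(x,u))$ and a linear form $o(x)$, both of moderate size, a scale $D^{-1/3}/M\le\delta\le1$, and a small $\iota$, with these properties. Each $\ell_j$ is affine and involves at most one input bit, and:*

1. *$r$ and $\nabla r$ are moderate everywhere. If $|o|\le2$ and $|r|\le\frac12$, then $0.7\le|o|\le1.2$ and $|\nabla r|\ge1$. Also $r(0,u)\ge\frac34$.*
2. *Let $dx/d\tau=-\nabla r+e$ on $[0,\tau_1]$, with $x(0)=0$, with $r\ge\frac14$ throughout, and with*
$$
|e(\tau)|\le\iota\Big(\delta^2+\max_{[0,\tau]}|\nabla r|\Big).
$$
*Then $\tau_1\le MD/\delta$, and $-\frac14\le\varphi(u)\,o\le1$ throughout.*

*Proof. Step 1: construction.* Since $V$ is a tame cubic, there is a moderate $M_0\ge1$ such that, for every $Y$ on a solution from Theorem 4 and every $\Delta$,
$$
|\nabla V(Y+\Delta)|\le M_0(1+|\Delta|)^2,\qquad |f_\pm(Y+\Delta)|\le M_0(1+|\Delta|),\qquad|\nabla f_\pm|\le M_0 .
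$$
Put $L=1000M_0$. Choose small parameters $b,\alpha,\delta_0,\iota$ in this order, and let $\delta=\delta_0S^{-1/3}$. Add two triggers $t_\pm$ of amplitude $b$, write $X=(Y,bt_+,bt_-)$, and set
$$
\mathcal V(X)=V(Y,u)+b^2\sum_\pm\Big(\tfrac12t_\pm^2-\tfrac13t_\pm^3-t_\pm f_\pm(Y)\Big),\qquad x=\delta X,\qquad o=\delta(t_+-t_-).
$$
Let $\mathcal R$ be the set of points within $10/\delta$ of the box in (T2), where the triggers have weight one. On $\mathcal R$, the forms $\delta^{3/2}X_i=\delta^{1/2}x_i$ and $\delta\omega_iX_i=\omega_ix_i$ are moderate. Each monomial of $\delta^3\mathcal V$ is a moderate multiple of a product of at most three factors. Each factor is one of these forms or an input bit, and at most one is an input bit. Rescaling and polarization therefore give
$$
\delta^3\mathcal V(x/\delta)=\sum_jc_j\ell_j^{\,d_j},\qquad d_j\le3,\qquad|\ell_j|\le1\ \text{ on }\mathcal R,
$$
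with moderate bounds that do not depend on $\delta_0$.

Replace the powers using Lemma 3, and round the $c_j$ and the coefficients of the $\ell_j$ to $\nu^2$ binary places. The result $\tilde V$ has negligible $C^1$ error on $\mathcal R$, and is globally moderate in $C^1$. Choose $\alpha$ so that $|\alpha\tilde V|\le\frac18$ and $|\alpha\nabla\tilde V|\le\frac18$ everywhere. Define
$$
r=1+\alpha\tilde V-p_4(o).
$$
For $|o|\le2$ we have $|r-1+o^4|\le\frac14$. Together with $|\nabla o|=\sqrt2/b\ge1$, this gives item 1. By continuity, it also gives $|o|\le1$ along the solution in item 2.

*Step 2: the computation.* In the time $\alpha\delta\tau$, and while $X\in\mathcal R$,
$$
Y'=-\nabla V+b^2\sum_\pm t_\pm\nabla f_\pm+e_Y,\qquad t_\pm'=t_\pm^2-t_\pm+f_\pm\pm H+e_\pm,
$$
where $H=4\delta(t_+-t_-)^3/(\alpha b^2)$. The errors $e_Y,e_\pm$ are at most $M\iota(1+\mathcal M)$, where $\mathcal M$ is the running maximum of the magnitudes of the other terms.

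Consider the initial interval, up to time $S$, on which $-1<t_+<L$ and $|t_-|<1$. Our choices of $b,\delta_0,\iota$ make the perturbation of the flow of $V$ at most $\iota_0$, and make $|H|+|e_\pm|\le0.02$. Here $\mathcal M$ stays moderate by (T1) and continuity. So Theorem 4 applies.

The drift of $t_-$ points inward at $\pm0.1$, and that of $t_+$ is positive at $-0.1$. Hence $|t_-|\le0.1$ and $t_+\ge-0.1$, which gives $o\ge-\frac14$. On $[S-10,S]$ we have $t_+'\ge(t_+-\frac12)^2+0.7$, which forces blow-up within four time units. Unless the solution has ended, $t_+$ therefore reaches $L$ before time $S$.

*Step 3: amplification.* After this moment the engine may fail, but we show that the trigger outruns it. Let $\Delta$ be the displacement of $Y$ since this moment, and consider the region
$$
t_+\ge L,\qquad -t_+\le t_-\le t_+/2,\qquad 1+|\Delta|\le t_+/(10M_0). \tag{7}
$$
In it, $\delta t_+/2\le o\le1$. Hence $X\in\mathcal R$ and $0\le H\le Mt_+^2$. As long as $t_+$ has been increasing, $\mathcal M\le Mt_+^2$, so for small $\iota$ the errors are at most $t_+^2/(1000M_0)$. It follows that
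$$
|t_\pm'-t_\pm^2\mp H|\le t_+^2/100,\qquad|\Delta'|\le t_+^2/(20M_0).
$$
Each of $t_+$, $t_++t_-$, $t_+-2t_-$ and $t_+/(10M_0)-|\Delta|$ is then strictly increasing. So (7) persists, and $o>0$. Since $t_+'\ge0.99\,t_+^2$, this phase lasts less than one time unit. Thus $\tau_1\le(S+1)/(\alpha\delta)$. $\square$

### A.4 Inference in the circular network

*Proof of Theorem 1. Step 1: the loop.* Choose a small $\rho$. The second layer is $v=(v_0,\bar v)$, and in this proof $x=\rho\bar v$ denotes the argument of $r$. The first layer $h$ has prediction $\mathsf s(v)$, consisting of the units $\sigma(\ell_j(\rho\bar v,u))$ and of two copy units $\sigma(\pm\rho v_i)$ for each $i$. Its Jacobian satisfies $\|J\|\le M\rho$.

Define $\hat v=Ah+a$ by
$$
\hat v_i=\frac{h_{i,+}-h_{i,-}}{\rho}\quad(i\ne0),\qquad \hat v_0=\frac{h_{0,+}-h_{0,-}}\rho-1-\sum_jc_jh_j .
$$
Write $\mathbf 1_i$ for the coordinate vectors. Because $\sigma(t)-\sigma(-t)=t$,
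$$
v-A\,\mathsf s(v)-a=r(x,u)\,\mathbf 1_0. \tag{8}
$$
The rows $A_i$ have disjoint supports, so $AA^\top$ is diagonal. Put $Q=I+A^\top A$ and $\kappa=1/(1+|A_0|^2)$. Both $\|Q\|$ and $1/\kappa$ are moderate. The decoder is $2o(x)$, and the noise level is $\varepsilon=\kappa\rho^2\delta^2/\|Q\|$.

Let $\chi_h=h-\mathsf s(v)$ and $\chi_v=v-Ah-a$ be the error nodes, and let $k=\nabla_hE=\chi_h-A^\top\chi_v$. By (8), $(I+AA^\top)\chi_v=r\mathbf 1_0-Ak$. Writing $\gamma=(\chi_v)_0$, differentiating (8), and completing the square in $h$, we get
$$
\nabla_vE=\gamma\nabla_vr-J^\top k,\qquad|\gamma-\kappa r|\le\tfrac12|k|,\qquad E=\tfrac12\kappa r^2+\tfrac12k^\top Q^{-1}k. \tag{9}
$$

At $v=0$, we have $k=0$ when $h=\mathsf s(0)+\kappa\,r(0,u)A^\top\mathbf 1_0$. Each unit sees at most one input bit, so this vector is affine in $u$ on the Boolean cube. Translate $h$ by a rounding of this affine function. The translated network has the form (2), and at its zero state $k$ is negligible. All its coefficients are computable in time $\nu^{O(1)}$.

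*Step 2: the hidden layer keeps up.* Along (3),
$$
\dot k=-Qk-(J+A^\top)\dot v+Qe_h .
$$
A singular value decomposition gives $\|e^{-tQ}A^\top\|\le e^{-t}(2et)^{-1/2}$, whose integral over $t>0$ is less than $1$. Let $K$, $G$ and $\Sigma$ be the running suprema of $|k|$, $|\nabla r(x)|$ and $|\dot v|$. Variation of constants and (9) give
$$
K\le|k(0)|+\|Q\|\varepsilon+2\Sigma,\qquad \Sigma\le M\kappa\rho G+M\rho K+\varepsilon,
$$
with $M$ independent of $\rho$. Since $G$ is moderate, for small $\rho$ we obtain
$$
K\le M\kappa\rho\,(G+\delta^2)\le\kappa/4 .
$$

While $r\ge\frac14$, it follows that $\gamma\ge\kappa/8$. In the time $d\tau=\gamma\rho^2dt$, the variable $x$ then follows $-\nabla r$, with an error of at most
$$
\frac{M\rho K+\varepsilon}{\gamma\rho}\le M\rho\,(G+\delta^2)\le\iota\,(G+\delta^2).
$$
By Proposition 1, $r$ reaches $\frac14$ at a time
$$
t_1\le\frac{8MD}{\kappa\rho^2\delta}=\nu^{O(1)}D^{4/3}.
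$$
Until then $\varphi(u)o\ge-\frac14$. At time $t_1$ we have $0.7\le\varphi(u)o\le1$ and $E\le\kappa/32+K^2/2<\kappa/16$.

*Step 3: the answer is held.* Suppose $E\le\kappa/8$ and $|o|\le2$. Then $|r|\le\frac12$ by (9), so $0.7\le|o|\le1.2$ and $|\nabla r|\ge1$. Again by (9), $\rho|\gamma|\le2|\nabla E|$, and so $\kappa|r|\le3|\nabla E|/\rho$. Therefore
$$
|\nabla E|^2\ge\mu E,\qquad \mu=\kappa\rho^2/5,
$$
and $\dot E\le(\varepsilon^2-\mu E)/2$. Since $\varepsilon^2\le\mu\kappa/16$, the energy stays at most $\kappa/16$ after $t_1$. By continuity, $\varphi(u)o$ stays in $[0.7,1.2]$ forever.

Without noise, $E$ decays exponentially. The remaining path has length $\int|\dot E|/|\nabla E|\,dt\le2\sqrt{E(t_1)/\mu}$, so the state converges. $\square$

*Proof of Corollary 2.* For each $1\le j\le\lceil\log_2D\rceil$ and each sign, apply Theorem 1 to the predicate "the circuit halts within $2^j$ steps with this answer". Place these networks side by side, and compare the largest output of each sign. By item 1 of Theorem 1, the outputs for the wrong sign never exceed $\frac12$. For the right sign and the least $j$ with $2^j\ge D(u)$, the output is at least $1$ from time $\nu^{O(1)}2^{4j/3}$ onward. $\square$

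**Remark (Scope).** The computation is performed by the gradient flow. Forward sweeps would merely copy $\bar v$. The activities may grow to $\nu^{O(1)}D^{1/6}$ during the computation, although the weights and the energy stay moderate. The final equilibrium lies on a manifold of zero-energy states, so the learning theorem of [2], which needs a positive definite Hessian, does not apply to it.

### A.5 The converse

Now $\nu$ is as in Theorem 3. On $\{E\le E(0)+1\}$ the error nodes are moderate, and $\sigma'$ is bounded on a complex strip. By Cauchy's estimates there is a moderate $M\ge E(0)$ such that, on the complex ball of radius $1/M$ around any point of this set, $E$ is holomorphic and its first three derivatives have norm at most $M$.

Let $T_*=\min\{T,\varepsilon^{-2}\}$, and let $h$ be a power of two in $[T_*^{1/4},2T_*^{1/4}]$. Put $\rho=\iota/h$ for a small $\iota$, and $\zeta=2^{-\nu^2}$. At a point $p$ of the sublevel set, write
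$$
g=\nabla E(p),\qquad H=\nabla^2E(p),\qquad \Phi(t)=\int_0^te^{-t'H}g\,dt' .
$$
Call a step $0<\tau\le h$ *admissible* if $H\succeq-I/\tau$ and $|\Phi(\tau)|\le\rho$.

**Lemma 4 (One step).** *If $\tau$ is admissible, the noiseless flow from $p$ satisfies $|x(t)-p+\Phi(t)|\le\rho/100$ and $|x(t)-p|\le2\rho$ on $[0,\tau]$. The point $x(\tau)$ can be computed within $\zeta^2$ in moderate time.*

*Proof.* On the half-disc $\{|t|\le2\tau,\ \operatorname{Re}t\ge0\}$ we have $\|e^{-tH}\|\le e^2$ and $|\Phi(t)|\le11|\Phi(\tau)|$. The second bound is checked for each eigenvalue $\lambda$ of $H$, separating the cases $|\lambda|\tau\le1$ and $\lambda\tau>1$.

Let $R(\xi)=\nabla E(p+\xi)-g-H\xi$. The displacement $\xi=x-p$ is the fixed point of
$$
\xi\longmapsto-\Phi(t)-\int_0^te^{-(t-t')H}R(\xi(t'))\,dt'. \tag{10}
$$
On holomorphic functions bounded by $12\rho$ on the half-disc, the integral term has size $O(M\iota\rho)$ and Lipschitz constant $O(M\iota)$. So (10) is a contraction there. Since $|\Phi|$ increases along the real axis, the two bounds follow.

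Let $k=3\nu^2$. On each interval $[2^{-j-1}\tau,2^{-j}\tau]$ with $0\le j<k$, replace $R(\xi)$ in (10) by its interpolant at $k+1$ Chebyshev nodes. On $[0,2^{-k}\tau]$ replace it by zero. This operation has norm at most $k$. For small $\iota$, the modified map is therefore a $\frac12$-contraction on the real continuous functions bounded by $12\rho$.

For the exact solution, $R(\xi(t))$ is holomorphic on the disc around the midpoint of each interval whose radius is the length of that interval. Comparison with its Taylor polynomial bounds the interpolation error by $O(k2^{-k}M\rho^2)$. So the modified map moves the exact solution by at most $2^{-k}$, and $k$ iterations from zero give error $O(2^{-k})$.

An iteration needs $O(k^2)$ evaluations of $R$, and integrals of polynomials against $e^{-tH}$. These are computable to moderately many bits in moderate time, by approximately diagonalizing $H$. The contraction controls the rounding errors. $\square$

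*Proof of Theorem 3. Step 1: choosing steps.* Use an approximate test that accepts only admissible $\tau$, and that accepts whenever $H\succeq-I/(2\tau)$ and $|\Phi(\tau)|\le\rho/2$. Halve $\tau$, starting from $h$, until it is accepted. Then $\tau\ge c\rho/M$. An admissible step has $|\Phi(2\tau)|\le4|\Phi(\tau)|$. So the accepted step is of one of three types, which the test identifies:

- *long*, with $\tau=h$;
- *moving*, with $|\Phi(\tau)|\ge\rho/8$;
- *unstable*, with $\lambda_{\min}(H)\le-1/(4\tau)$.

*Step 2: blocks.* Let $\ell=16\nu^2$. From the current point $p$, perform $n+1$ runs of $\ell$ steps, starting at $p$ and at each $p+\zeta\mathbf 1_i$. Call a run *productive* if it has a long step, a moving step, or a computed point farther than $2\rho$ from $p$. We claim that some run is productive.

Otherwise all runs stay within $4\rho$ of $p$, where the Hessian differs from $H_0=\nabla^2E(p)$ by at most $4M\rho\le1/(8h)$. All steps are unstable, so $\lambda=-\lambda_{\min}(H_0)$ satisfies $\lambda\ge1/(8\tau)$ for every step $\tau$. Hence every run lasts at least $t_*=\ell/(8\lambda)$, and $t_*\le\ell h$.

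Some $\mathbf 1_i$ has a component of size at least $n^{-1/2}$ along a lowest eigenvector of $H_0$. Let $w(t)$ be the difference between that run and the run from $p$. It obeys $\dot w=-(H_0+\Theta(t))w$ with $\|\Theta\|\le4M\rho$, apart from numerical jumps of total size at most $2\ell\zeta^2$. Since $H_0+\lambda I\succeq0$, Gronwall's inequality gives
$$
\big|e^{-\lambda t_*}w(t_*)-e^{-t_*(H_0+\lambda I)}w(0)\big|\le(\zeta+2\ell\zeta^2)e^{4M\ell\iota}-\zeta\le\frac{\zeta}{2\sqrt n}.
$$
So $|w(t_*)|\ge e^{2\nu^2}\zeta/(2\sqrt n)>8\rho$, a contradiction.

The algorithm keeps a productive run and starts the next block from its end. It halts as soon as any run has total elapsed time at least $T$, or reaches a computed point certified to have $|\nabla E|\le\varepsilon$. This last test is made accurate enough to succeed whenever $|\nabla E|\le\varepsilon/2$. The output is the sign of the decoder at that point.

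*Step 3: counting.* Numerical jumps raise the energy by at most $2M\zeta$ per block. This is less than half of each of the two decreases below, so all points stay in the sublevel set.

A productive run without a long step travels at least $\rho/10$ along the flow, in time at most $\ell h$. By the Cauchy–Schwarz inequality it dissipates at least $\rho^2/(100\ell h)$. There are therefore at most $\nu^{O(1)}h^3$ such blocks.

At most $T/h$ completed blocks contain a long step. Along such a step the Hessian is at least $-2I/h$, so $|\nabla E|$ grows by a factor of at most $e^2$. As the algorithm did not halt at its end, the step dissipates at least $c\varepsilon^2h$. So there are at most $\nu^{O(1)}T_*/h$ such blocks.

In total there are $\nu^{O(1)}T_*^{3/4}$ blocks. Each takes moderate time, and all stored numbers have moderately many bits.

*Step 4: correctness.* Each step of the retained path is an exact piece of the flow, whose ends are within $\zeta$ of consecutive computed points. Add to it the affine interpolation of these two mismatches. This produces a continuous solution of (3), with a force of at most $2\zeta/\tau+M\zeta\le\varepsilon$.

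If the algorithm halts at a time at least $T$, its answer is correct by definition. Otherwise $|\nabla E|\le\varepsilon$ at the final point. The permitted force $e=\nabla E$ then holds the state there until time $T$, so the answer is again correct.

One step of a machine with moderate space is a Boolean circuit of moderate size, which gives the last claim. $\square$

*Proof of Corollary 1.* We may assume $c<2/3$. Exhaustive search for a satisfying assignment of a CNF formula in $n$ variables is a recurrent circuit of polynomial size and depth $2^n$. Either construction, followed by Theorem 3, would decide satisfiability in time $2^{(1-3c/4)n}$ times a polynomial in the length of the formula. The strong exponential time hypothesis excludes this. $\square$
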